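# Hard-Thresholded Least Squares in a Self-Tuning Loop: Incomplete Learning and Sharp Regret Exponents for Memoryless Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhu showed that, under the Lai–Wei excitation condition, hard thresholding of the least squares (LS) estimate finds the zero elements of a parameter vector in finitely many steps. They left open the use of this estimate in adaptive control. We study that question for certainty-equivalence regulation of a memoryless Hammerstein system to a nonzero set point, with Gaussian noise and $m$ analytic basis functions, some of them redundant. Our lower bounds hold for all thresholds and for almost every value of the nonzero coefficients that gives a unique, simple, interior operating point.

Firstly, we assume a determinant condition, which holds for polynomials of overestimated degree. If the scheduled excitation stops, then almost surely either the zero set is wrong infinitely often or the output keeps a permanent offset. For vanishing thresholds the first alternative occurs. Secondly, for any excitation schedule fixed in advance, identifying the zero set forces regret $n^{1/2}$ up to logarithms. For nonincreasing schedules, under the determinant condition, the bound becomes $n^{1-1/m}$ along a subsequence. Thirdly, both exponents are attained, the second when the Wronskian of the basis has no zero. Finally, plain LS has regret $O(\log n)$ in the same loop, and refitting the selected coefficients identifies the zero set with nearly logarithmic regret.

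## I. Introduction

Recursive estimation is the basis of adaptive control, and its theory is well developed for LS. Lai and Wei in [2] proved strong consistency when the smallest eigenvalue of the information matrix outgrows the logarithm of the largest. Guo and Chen in [3] proved stability and optimality of the self-tuning regulator, and Guo in [4] obtained its logarithm law. Recently, Liu in [5] obtained consistency and a logarithm law for linear plants with unknown input gain, using the LS estimate directly in the controller.

When a nonlinearity is expanded in many basis functions, some coefficients are often zero, and one wants to find them exactly. Zhao et al. in [6] did so with a weighted $L_1$ penalty and finitely many observations. In their closed-loop application the controller uses the LS estimate, and the sparse estimate is computed alongside it. Wang and Zhu in [1] replaced the penalty by a hard threshold and needed only the Lai–Wei condition. They listed adaptive control based on their algorithm as a further problem.

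Certainty equivalence is known to stop learning in some problems. Lai and Robbins in [7] showed that an LS regulator can stick at an input bound with positive probability. McLennan in [8] and Harrison et al. in [9] found uninformative actions that trap a Bayesian learner. See [10], [11] for LS-based policies. Square-root regret bounds arise when the optimal action does not reveal enough about the plant [12], [13].

These results do not settle the question of [1]. In the problem below, the optimal action reveals everything needed for regulation, and plain LS has logarithmic regret. One might expect that replacing estimates of zeros by exact zeros can only help. We show that it does harm. Our contributions are as follows; the precise assumptions are in Section III.

1. Under a determinant condition and without continuing excitation, set convergence almost surely excludes both parameter convergence and regulation, for almost every sparse parameter (Theorem 1). No vanishing threshold, however slowly it vanishes, identifies the zero set (Corollary 1).
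2. With prescribed excitation, set convergence forces polynomial regret for almost every sparse parameter. The exponent is at least $1/2$ in general. Under the determinant condition it is at least $1-1/m$, along a subsequence, for nonincreasing excitation (Theorem 2).
3. Both exponents are attained, the second for bases whose Wronskian has no zero. With occasional probing, refitting removes the polynomial loss (Theorem 3).

We use the Bayesian embedding of Sternby [14] and Kumar [15]. That method excludes a null set of parameters, and sparse vectors form a null set, so an additional invariance argument is needed. The idea of a barrier at an uninformative action comes from [8], [9]. Here the barriers move with the data, and we locate them by adapting the classical proof that orthogonal polynomials have real zeros [16]. The balance between regret and information in Theorem 2 is in the spirit of [12], [13]. Refitting after selection is standard [17].

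Section II formulates the problem. Section III proves the main results. Section IV applies them to polynomial nonlinearities, Section V works out an example, and Section VI concludes.

## II. Problem Formulation

### A. Some preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. For $T\subset\{1,\dots,m\}$, $\mathbb R^T$ is the space of vectors vanishing outside $T$, and $\Pi_T$ is the orthogonal projection onto it. Positive constants $c,C$, and those in $O(\cdot)$, may change between lines and depend on the sample path, but not on time.

### B. Sparse self-tuning regulator

Let $I$ be a compact interval of length $|I|>0$, and let $g=(g_1,\dots,g_m)^\top$ with $m\ge2$. Consider the Hammerstein system of [1] without lagged terms,
$$y_{k+1}=\varphi_k^\top\theta+w_{k+1},\qquad \varphi_k=g(u_k),\quad u_k\in I. \tag{1}$$
Put $H^*=\{l:\theta(l)=0\}$. Let $S$ be its complement and $\Pi=\Pi_S$. For a set point $y^*$, the offset and the regret are
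$$e_k=\varphi_k^\top\theta-y^*,\qquad J_n=\sum_{k<n}e_k^2 .$$

Let $\mathcal U$ be the set of $\beta\in\mathbb R^m$ for which $g(u)^\top\beta=y^*$ has exactly one solution in $I$, and this solution is simple and interior. Call the solution $\kappa(\beta)$. For analytic $g$, the set $\mathcal U$ is open and $\kappa$ is smooth.

**Algorithm 1 (the algorithm of [1] in closed loop).**

*Step 0.* Choose $\theta_0$, a diagonal $P_0>0$, and deterministic excitation levels $\rho_k\in[0,1]$ with $\rho_0=\dots=\rho_{m-1}=1$. Let $\xi_k$ be i.i.d. uniform on $I$.

*Step 1.* Choose a threshold $\alpha_k\ge0$, which may depend on past data. Set
$$\beta_k(l)=\theta_k(l)\mathbf 1\{|\theta_k(l)|\ge\alpha_k\},\qquad H_k=\{l:\beta_k(l)=0\}.$$

*Step 2.* Apply
$$u_k=\begin{cases}(1-\rho_k)\kappa(\beta_k)+\rho_k\xi_k,&\beta_k\in\mathcal U,\\ \xi_k,&\text{otherwise.}\end{cases}\tag{2}$$

*Step 3.* With $a_k=(1+\varphi_k^\top P_k\varphi_k)^{-1}$, $L_k=a_kP_k\varphi_k$ and $\varepsilon_{k+1}=y_{k+1}-\varphi_k^\top\theta_k$, update
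$$\theta_{k+1}=\theta_k+L_k\varepsilon_{k+1},\qquad P_{k+1}^{-1}=P_k^{-1}+\varphi_k\varphi_k^\top .$$

*Set convergence* is the event $\mathcal C=\{H_k=H^*\text{ for all large }k\}$.

Write $\lambda_n=1/\|P_n\|$ and $R_n=1+\sum_{k<n}\|\varphi_k\|^2$. The Lai–Wei condition is $\log R_n/\lambda_n\to0$. The threshold analysed in the proof of [1, Theorem 3] is
$$\alpha_n=M(\log R_n/\lambda_n)^{\nu},\qquad M>0,\quad 0<\nu<\tfrac12. \tag{3}$$

We use the standard identities
$$L_k=P_{k+1}\varphi_k,\qquad \det P_{k+1}=a_k\det P_k,\qquad P_k-P_{k+1}=L_kL_k^\top/a_k. \tag{4}$$
In particular, $P_k$ decreases to a limit $P_\infty$, and $\sum_{k\ge n}\|L_k\|^2\le\operatorname{tr}P_n$. For bounded $g$ we also have $\inf_k a_k>0$.

## III. Theoretical Properties of the Sparse Self-Tuning Regulator

**Assumption 1.** The $w_k$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of $\{\xi_k\}$.

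**Assumption 2.** The $g_j$ are real analytic on an open interval containing $I$, and $1,g_1,\dots,g_m$ are linearly independent. Moreover, $y^*\ne0$, $\theta\in\mathcal U$ and $H^*\ne\emptyset$.

**Assumption 3 (determinant condition).** The function $D_S=\det(g,g',\dots,g^{(m-2)},\Pi g)$ is not identically zero.

Assumptions 1 and 2 are in force throughout. Assumption 3 is used only where stated. We write $u^*=\kappa(\theta)$.

The phrase *almost every $\theta$* refers to Lebesgue measure on $\mathcal U\cap\mathbb R^S$, with $S$ fixed. The exceptional set may depend on the model and on Step 0, but it does not depend on the thresholds.

Call $\theta\in\mathbb R^S$ *regular* if $\theta\in\mathcal U$ and neither $D_S$ nor the Wronskian $\det(g,\dots,g^{(m-1)})$ vanishes at $u^*$. Under Assumption 3, both are nonzero analytic functions, so they have finitely many zeros in $I$. Each level set of $\kappa$ lies in an affine hyperplane that misses the origin. Hence almost every $\theta$ is regular.

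For regular $\theta$, let $v$ be a unit vector orthogonal to $g(u^*),\dots,g^{(m-2)}(u^*)$. Then:

- $v^\top g$ has a zero of order exactly $m-1$ at $u^*$;
- for every unit vector $p\ne\pm v$, the order of $p^\top g$ at $u^*$ is at most $m-2$;
- $v^\top\Pi g(u^*)\ne0$.

We need one classical result.

**Lemma 1 ([2], [4]).** Suppose the regressors are bounded and $\varphi_k$ is measurable with respect to $\sigma(\xi_j,w_j:j\le k)$. Then recursive LS satisfies, almost surely,
$$\|\theta_n-\theta\|^2=O(\log R_n/\lambda_n),\qquad \sum_{k<n}\big(\varphi_k^\top(\theta_k-\theta)\big)^2=O(\log n).$$

We also use two elementary facts. For $\theta\in\mathcal U$, the root $u^*$ is unique and simple, and $\kappa$ is Lipschitz near $\theta$. Hence
$$c|u_k-u^*|\le|e_k|\le C(\rho_k+\|\beta_k-\theta\|). \tag{5}$$
Next, let $N_n$ count the *probing times* $k<n$, meaning those with $\rho_k=1$ or $\beta_k\notin\mathcal U$. Whether $k$ is a probing time is decided before $\xi_k$ is drawn, so the inputs at these times are i.i.d. uniform. The strong law gives
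$$\lambda_n\ge cN_n\quad\text{a.s.} \tag{6}$$

### A. Reduction to a conditionally Gaussian loop

Put $x_k=\theta-\theta_k$. If $\beta_k=\Pi\theta_k$ from time $N$ on, then for $k\ge N$,
$$\varepsilon_{k+1}=\varphi_k^\top x_k+w_{k+1},\qquad x_{k+1}=x_k-L_k\varepsilon_{k+1},\qquad \beta_{k+1}=\beta_k+\Pi L_k\varepsilon_{k+1}. \tag{7}$$

The *auxiliary loop* consists of (2), (7) and the recursion for $P_k$. It starts at time $N$ from deterministic $\beta_N\in\mathbb R^S$ and $P_N>0$, and from an independent $x_N\sim N(0,\sigma^2P_N)$. In this loop we define
$$\theta=\beta_k+\Pi x_k,\qquad \theta_k=\theta-x_k .$$
The vector $\theta$ does not depend on $k$. It is random and lies in $\mathbb R^S$, although $x_N$ has a density on all of $\mathbb R^m$. It need not lie in $\mathcal U$. Sums over time start at $N$.

**Lemma 2.** In the auxiliary loop let $\mathcal G_k=\sigma(\xi_N,\dots,\xi_k,\varepsilon_{N+1},\dots,\varepsilon_k)$. Given $\mathcal G_k$,
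$$x_k\sim N(0,\sigma^2P_k),\qquad \varepsilon_{k+1}\sim N(0,\sigma^2/a_k).$$
Moreover, $x_k\to x_\infty$ a.s., and $x_\infty\sim N(0,\sigma^2P_\infty)$ given $\mathcal G_\infty$.

*Proof.* The variables $\beta_k,u_k,P_{k+1}$ are $\mathcal G_k$-measurable. Suppose $x_k$ has the stated law. By (4) and (7), $x_{k+1}$ and $\varepsilon_{k+1}$ are conditionally jointly Gaussian, centred and uncorrelated, with covariances $\sigma^2P_{k+1}$ and $\sigma^2/a_k$. Since $\xi_{k+1}$ is independent of them and of $\mathcal G_k$, the induction continues.

Finally, $x_N-x_k=\mathbb E[x_N\mid\mathcal G_k]$ converges. Martingale convergence of the conditional characteristic functions of $x_N$ gives the law of $x_\infty$. ∎

To return to the actual loop, we must account for the steps before the zero set settles.

**Lemma 3.** Replace Step 1 by $\beta_k=\Pi_{T_k}\theta_k$ for deterministic sets $T_k$. For every $k\ge m$, the conditional law of $\theta_k$ given $P_k$ is absolutely continuous.

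*Proof.* We prove simultaneously that, almost surely, $K_{k,T}=g^\top\Pi_TP_kg$ is not identically zero for any nonempty $T$. This holds at $k=0$ because $P_0$ is diagonal. By (4),
$$K_{k+1,T}(u_k)=a_kK_{k,T}(u_k).$$
So the property passes from $k$ to $k+1$ whenever $u_k$ has a density given $P_k$. In particular, it holds up to time $m$.

The vectors $g(\xi_0),\dots,g(\xi_{m-1})$ are a.s. linearly independent. Given them, $\theta_m$ is a nondegenerate Gaussian vector. This starts the induction.

Now condition on $P_k=P$, and put $L(u)=Pg(u)/(1+g(u)^\top Pg(u))$. Since $P_{k+1}$ is a function of $P$ and $u_k$, it suffices to show that $(u_k,\theta_{k+1})$ has a density.

On the event that $\rho_k>0$ or $\beta_k\notin\mathcal U$, the law of $(\theta_k,u_k,\varepsilon_{k+1})$ is absolutely continuous. The claim then follows from $\theta_{k+1}=\theta_k+L(u_k)\varepsilon_{k+1}$.

On the complementary event, $T=T_k$ is nonempty and the law of $(\theta_k,\varepsilon_{k+1})$ is absolutely continuous. Consider the map
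$$(\vartheta,\varepsilon)\mapsto(u,\ \vartheta+L(u)\varepsilon),\qquad u=\kappa(\Pi_T\vartheta).$$
A vector in the kernel of its differential satisfies $g(u)^\top\Pi_T\,d\vartheta=0$ and $d\vartheta=-L(u)\,d\varepsilon$. It is therefore zero unless $K_{k,T}(u)=0$. The exception confines $\vartheta$ to finitely many affine hyperplanes. Elsewhere the map is a local diffeomorphism, so it preserves absolute continuity. ∎

**Lemma 4 (transfer).** Let $\mathcal A$ be a measurable property of $\theta$ and the sequence $(\theta_k,\beta_k,P_k,u_k)$ that is unaffected by changing finitely many terms. Suppose $\mathcal A$ holds a.s. in every auxiliary loop. Then for almost every $\theta$ and all thresholds, $\mathcal A$ holds a.s. on $\mathcal C$ in Algorithm 1.

*Proof.* Fix $N\ge m$ and deterministic sets $T_k$ with $T_k=S$ for $k\ge N$. Let $F(\theta,\vartheta,P)$ be the probability that $\mathcal A$ fails when (7) starts from $\theta_N=\vartheta$ and $P_N=P$.

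The map
$$(\theta,\vartheta)\mapsto(\beta_N,x_N)=(\Pi\vartheta,\ \theta-\vartheta)$$
is a linear bijection of $\mathbb R^S\times\mathbb R^m$. The hypothesis therefore gives $F(\cdot,\cdot,P)=0$ almost everywhere, for each $P$.

Run the loop with the sets $T_k$ under one fixed reference parameter. By Lemma 3 and Fubini's theorem, for almost every $\theta$ we have $F(\theta,\theta_N,P_N)=0$ a.s. in that run.

The pair $(\theta_N,P_N)$ is a fixed function of $(\xi_k,y_{k+1})_{k<N}$. These variables have a positive density on $(I\times\mathbb R)^N$ under every parameter. Hence $F(\theta,\theta_N,P_N)=0$ a.s. under $\theta$ itself.

There are countably many sequences $\{T_k\}$ that are eventually equal to $S$. On $\mathcal C$, the trajectory of Algorithm 1 coincides with the trajectory that one of them generates from the same $\{\xi_k,w_k\}$. A countable union of null sets completes the proof. ∎

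### B. Set convergence excludes parameter convergence

We first show that the input can approach $u^*$ only if every coefficient is learned.

**Lemma 5.** Let $\rho_k\to0$. In the auxiliary loop, almost surely on the event that $\theta$ is regular:

(a) $\beta_k\in\mathcal U$ for all large $k$;

(b) if $u^*$ is a limit point of $\{u_k\}$, then $u_k\to u^*$ and $P_\infty=0$.

*Proof.* If (a) fails, then (6) gives $P_\infty=0$. Lemma 2 then gives $\beta_k\to\theta\in\mathcal U$, a contradiction.

For (b), the functions $\phi_k=g^\top\beta_k-y^*$ converge uniformly to a function $\phi_\infty$. By Assumption 2 it has finitely many zeros in $I$. For large $k$, $\phi_k$ has opposite signs on the two sides of $\kappa(\beta_k)$, and $u_k-\kappa(\beta_k)\to0$. Passing to a subsequence shows that $\phi_\infty$ changes sign at $u^*$. Hence the unique zero of $\phi_k$ tends to $u^*$, and so does $u_k$.

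Put $h=\Pi g(\lim u_k)$. From $\phi_\infty(u^*)=0$ we obtain $h^\top x_\infty=0$. On the event that $u_k$ converges, $h$ is $\mathcal G_\infty$-measurable. A Gaussian law with positive variance has no atom, so Lemma 2 forces $h^\top P_\infty h=0$ a.s.

Suppose $P_\infty\ne0$. Choose $p\ne0$ with $P_\infty\ge pp^\top$. Then $p^\top P_n^{-1}p\le1$ for all $n$. Since $|v^\top g|\le C|p^\top g|$ near $u^*$, the sequence $v^\top P_n^{-1}v$ is also bounded. Therefore
$$(v^\top h)^2\le(v^\top P_n^{-1}v)(h^\top P_nh)\to0,$$
which contradicts regularity. ∎

The controller's response to a new observation is governed by the function
$$K_n(u)=g(u)^\top\Pi P_ng(u).$$
The next lemma is deterministic.

**Lemma 6.** Let $\theta$ be regular, $u_k\to u^*$ and $P_n\to0$. Then:

(a) $P_n/\|P_n\|\to vv^\top$.

(b) On a closed complex disc $\mathbb D$ centred at $u^*$, for all large $n$,
$$K_n(u)=\|P_n\|\,Q_n(u)\prod_{i=1}^{m-1}(u-z_{n,i}). \tag{8}$$
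The $z_{n,i}$ are real and tend to $u^*$. The $Q_n$ are holomorphic and converge uniformly to a function without zeros.

*Proof.* Choose $\mathbb D$ so that $g$ is holomorphic near it, $v^\top\Pi g$ has no zero on it, and $v^\top g$ vanishes on it only at $u^*$.

We use two facts about division. Suppose monic polynomials $q_n$ of fixed degree divide holomorphic functions $F_n$, and the zeros of $q_n$ tend to $u^*$. By the maximum principle, $F_n/q_n$ is uniformly bounded, or uniformly convergent, on $\mathbb D$ whenever $F_n$ is. Also, let $q$ be a real monic polynomial with zeros inside $\mathbb D$. By Hermite's interpolation formula, the remainder of $g_j$ modulo $q$ is a real polynomial depending continuously on $q$.

(a) Suppose unit vectors $p_n$ tend, along a subsequence, to $p\ne\pm v$. Let $j\le m-2$ be the order of $p^\top g$ at $u^*$. By Hurwitz's theorem, $p_n^\top g$ has a real monic divisor $q_n$ of degree $j$ whose zeros tend to $u^*$. Moreover, $|p_n^\top g|\ge c|q_n|$ on a fixed neighbourhood of $u^*$.

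Divisibility by $(u-u^*)q_n$ imposes $j+1\le m-1$ real linear conditions. So there is a unit vector $\bar p_n$ with
$$|\bar p_n^\top g(u)|\le C|u-u^*|\,|p_n^\top g(u)|$$
on that neighbourhood. Since $u_k\to u^*$, for every small $\delta>0$,
$$\lambda_n\le\bar p_n^\top P_n^{-1}\bar p_n\le C_\delta+C\delta^2\,p_n^\top P_n^{-1}p_n .$$
As $\lambda_n\to\infty$, it follows that $p_n^\top P_n^{-1}p_n/\lambda_n\to\infty$.

Apply this to an orthonormal eigenbasis of $P_n^{-1}$. The eigenvector for $\lambda_n$ can accumulate only at $\pm v$. The other eigenvectors then accumulate in $v^\perp$, so their eigenvalues divided by $\lambda_n$ tend to infinity. This proves (a).

(b) Let $I_0=\mathbb D\cap\mathbb R$. By (a),
$$G_n(t,u):=\frac{g(t)^\top\Pi P_ng(u)}{\|P_n\|}\ \longrightarrow\ (v^\top\Pi g(t))(v^\top g(u))$$
uniformly on $\mathbb D^2$. By Rouché's theorem, for large $n$ and all $t\in I_0$, the function $G_n(t,\cdot)$ has exactly $m-1$ zeros in $\mathbb D$. They tend to $u^*$ uniformly in $t$.

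We claim that these zeros are real and simple for large $n$. For $m=2$ this follows from conjugation symmetry. Let $m\ge3$, and suppose the claim fails along a subsequence at points $t_n\to t$. Put $r_n=P_n\Pi g(t_n)/\|P_n\|$, which tends to a nonzero multiple of $v$. Then
$$r_n^\top g=(u-z_n)(u-\bar z_n)\,q_nA_n ,$$
where $q_n$ is real and monic of degree $m-3$, and $A_n$ converges uniformly to a function without zeros.

Consider the linear map of $m$-dimensional spaces
$$p\mapsto\Big(p^\top g\bmod (u-u^*)^2q_n,\ \ p^\top\Pi g(t_n)\Big).$$
Its limit is invertible, because the limiting first component has kernel $\mathbb Rv$ and $v^\top\Pi g(t)\ne0$. Let $p_n$ be the preimage of $(q_n,0)$. Then $p_n$ converges, and $p_n^\top g=q_nB_n$, where $B_n(u^*)=1$ and $B_n$ converges uniformly. Also
$$p_n^\top P_n^{-1}r_n=p_n^\top\Pi g(t_n)/\|P_n\|=0 .$$

On a fixed real neighbourhood of $u^*$, the product
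$$(p_n^\top g)(r_n^\top g)=|u-z_n|^2q_n^2A_nB_n$$
does not change sign, and its modulus is at least $c(r_n^\top g)^2$. All but finitely many $u_k$ lie in this neighbourhood. Hence
$$0=|p_n^\top P_n^{-1}r_n|\ge c\,r_n^\top P_n^{-1}r_n-C\to\infty .$$
This contradiction proves the claim.

For large $n$, the ordered zeros $z_1(t)<\dots<z_{m-1}(t)$ of $G_n(t,\cdot)$ are thus continuous maps of $I_0$ into itself. Each has a fixed point, and different indices give different fixed points. So $G_n(u,u)=K_n(u)/\|P_n\|$ has $m-1$ distinct real zeros. By Hurwitz's theorem these are all its zeros in $\mathbb D$, and they tend to $u^*$. Division gives (8). ∎

We now show that the loop cannot learn every coefficient.

**Lemma 7.** Let $\rho_k=0$ for all large $k$. In the auxiliary loop, the event $E=\{\theta\text{ is regular and }P_\infty=0\}$ has probability zero.

*Proof.* Put
$$\gamma_k=\|L_k\|,\qquad \zeta_k=K_{k+1}(u_k)=g(u_k)^\top\Pi L_k,\qquad W_k=\frac{K_k(u_k)}{\det P_k}.$$
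By (4), $\sum\gamma_k^2<\infty$ and $W_k=\zeta_k/\det P_{k+1}$.

For rational $\tau>0$ define
$$Y_{k+1}=\big|K_{k+1}(u_{k+1})/\zeta_k\big|^{1/(2m)}$$
if $\zeta_k\ne0$ and $\gamma_k|\varepsilon_{k+1}|\le\tau$. Otherwise put $Y_{k+1}=1$. The conditional mean $\bar Y_k=\mathbb E[Y_{k+1}\mid\mathcal G_k]$ is finite. From any starting time, the partial products of $Y_{k+1}/\max(1,\bar Y_k)$ form a nonnegative supermartingale. So they are a.s. bounded, simultaneously for all starting times and all rational $\tau$.

*Step 1: on $E$, for small $\tau$, we have $\bar Y_k\le1+C\gamma_k^2$ for all large $k$.*

Fix a path in $E$ on which $x_k\to0$; by Lemma 2, almost every path in $E$ qualifies. Then $\beta_k\to\theta$ and eventually $u_k=\kappa(\beta_k)\to u^*$, so Lemma 6 applies.

The number $\bar Y_k$ is an integral over $\varepsilon\sim N(0,\sigma^2/a_k)$ with the current state held fixed. We estimate this integral, and may assume $\zeta_k\ne0$.

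Take $\tau$ small and $k$ large. For $\gamma_k|\varepsilon|\le\tau$, the vector $\beta'=\beta_k+\Pi L_k\varepsilon$ is close to $\theta$. The point $u'=\kappa(\beta')$ lies well inside $\mathbb D$, and $|u'-u_k|\le C\gamma_k|\varepsilon|$. We have
$$g(u')^\top\beta'=y^*,\qquad g(u_k)^\top\beta'=y^*+\zeta_k\varepsilon .$$
The slope $b_k=g'(u_k)^\top\beta_k$ is bounded away from zero. The mean value theorem therefore gives
$$u'-u_k=-\frac{\zeta_k\varepsilon}{b_k}\big(1+O(\gamma_k|\varepsilon|)\big). \tag{9}$$

By (8), $K_{k+1}(u')/\zeta_k=\prod_{i=0}^{m-1}(1+\eta_i)$, where
$$\eta_0=\frac{Q_{k+1}(u')}{Q_{k+1}(u_k)}-1,\qquad \eta_i=\frac{u'-u_k}{u_k-z_{k+1,i}}\quad(i\ge1).$$
All the $\eta_i$ are real. Cauchy's estimates, (9) and $|\zeta_k|\le C\gamma_k$ give
$$\eta_0=t_0\varepsilon+O(\gamma_k^2\varepsilon^2),\qquad t_0=O(\gamma_k).$$
For $i\ge1$,
$$\eta_i=t_i\varepsilon\big(1+O(\gamma_k|\varepsilon|)\big),\qquad t_i=-\frac{\zeta_k}{b_k(u_k-z_{k+1,i})}=O(\|P_{k+1}\|)\to0 .$$
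The last bound holds because $u_k-z_{k+1,i}$ is a factor of $\zeta_k$ in (8). None of the $t_i$ depends on $\varepsilon$.

Set $\eta_i=0$ when $\gamma_k|\varepsilon|>\tau$. The arithmetic–geometric mean inequality gives
$$Y_{k+1}\le\frac1m\sum_{i=0}^{m-1}|1+\eta_i|^{1/2}.$$
There is an absolute constant $C$ such that, for every real $\eta$,
$$|1+\eta|^{1/2}\le1+\eta/2-\eta^2/8+C|\eta|^3 .$$
The truncation is symmetric, so terms linear in $\varepsilon$ integrate to zero. For $i\ge1$, the integral of $|1+\eta_i|^{1/2}$ is therefore at most
$$1+C|t_i|\gamma_k-ct_i^2+C|t_i|^3 .$$
Once $|t_i|$ is small, this is at most $1+C\gamma_k^2$. For $i=0$ the same bound is immediate. Step 1 follows.

*Step 2: $W_k$ is a.s. bounded on $E$.*

We have $\gamma_k|\varepsilon_{k+1}|=\|x_{k+1}-x_k\|\to0$. Hence, for large $k$,
$$|W_{k+1}|=|W_k|\,Y_{k+1}^{2m}.$$
This remains true when $\zeta_k=0$, since then $u_{k+1}=u_k$ and both sides vanish. The supermartingale bound, Step 1 and $\sum\gamma_k^2<\infty$ give the claim.

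*Step 3: contradiction.*

Since $g(u_k)\to g(u^*)\ne0$, we have $\operatorname{tr}P_k^{-1}\ge ck$. Hence $\det P_k=O(1/k)$, and Step 2 gives $\zeta_k=O(1/k)$.

With $h=\Pi g(u^*)$ we have $h^\top L_k=\zeta_k+o(1)\gamma_k$. Using (4) and $P_\infty=0$,
$$h^\top P_nh=\sum_{k\ge n}\frac{(h^\top L_k)^2}{a_k}\le\frac Cn+o(\|P_n\|).$$
By Lemma 6(a), the left side is asymptotic to $(v^\top h)^2\|P_n\|$, and $v^\top h\neq 0$. Thus $\lambda_n\ge cn$. But $v^\top g(u_k)\to0$, so $\lambda_n\le v^\top P_n^{-1}v=o(n)$. Hence $E$ is null. ∎

**Theorem 1 (Incomplete Learning).** Let Assumptions 1–3 hold, and let $\rho_k=0$ for all large $k$. For almost every $\theta$ and all thresholds, the following hold a.s. on $\mathcal C$:

(a) $\liminf_k|e_k|>0$, so the regret grows linearly;

(b) $\theta_k$ and $\beta_k$ converge, with $\lim\beta_k\ne\theta$ and $\lim\beta_k\ne\lim\theta_k$;

(c) $\sup_n\lambda_n<\infty$ and $R_n\to\infty$.

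*Proof.* By Lemma 4, it suffices to prove (a)–(c) in the auxiliary loop, on the event that $\theta$ is regular.

Lemma 7 gives $P_\infty\ne0$, so $\lambda_n$ is bounded. By Lemma 5(b), $u^*$ is not a limit point of $\{u_k\}$. Now (5) gives (a), and also $\lim\beta_k\ne\theta$. The limits exist by Lemma 2.

By Lemma 5(a), $\varphi_k^\top\beta_k=y^*\ne0$ for large $k$. Since $\beta_k$ is bounded, $R_n\to\infty$.

Finally, $x_\infty$ lies a.s. in the range of $P_\infty$. Thus $x_\infty^\top P_n^{-1}x_\infty$ is bounded, which gives $\varphi_k^\top x_k\to0$. For large $k$,
$$e_k=\varphi_k^\top x_k+\varphi_k^\top(\theta_k-\beta_k).$$
By (a), $\theta_k-\beta_k$ cannot tend to zero. ∎

**Corollary 1.** Under the conditions of Theorem 1, suppose that $\liminf\alpha_k=0$ a.s., or that $\alpha_k$ is given by (3). Then for almost every $\theta$, almost surely $H_k\ne H^*$ infinitely often. For the threshold (3), the Lai–Wei condition also fails a.s.

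*Proof.* We have $\|\theta_k-\beta_k\|\le\sqrt m\,\alpha_k$. So Theorem 1(b) forces $\liminf\alpha_k>0$ on $\mathcal C$.

For (3), Theorem 1(c) gives $\alpha_k\to\infty$ on $\mathcal C$, while $\theta_k$ stays bounded. Then $\beta_k=0$ eventually, which is impossible on $\mathcal C$. Thus $\mathcal C$ is null in both cases.

By Lemma 1, the Lai–Wei condition and (3) would give $\alpha_k\to0$ and $\|\theta_k-\theta\|=o(\alpha_k)$. These imply $\mathcal C$, as in [1, Theorem 2]. ∎

**Remark 1.** The set and parameter convergence theorems of [1] assume the Lai–Wei condition, so they are not contradicted. Corollary 1 shows that this loop cannot supply that condition, however long the initial experiment is.

**Remark 2.** Lemma 4 does not use the form of the selection rule. Theorem 1 therefore also applies when an oracle supplies $H^*$ and the corresponding LS coordinates are set to zero. In that case $\mathcal C$ has probability one, and so does linear regret.

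### C. Lower bounds on the regret with excitation

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix any schedule $\{\rho_k\}$ as in Step 0. For almost every $\theta$ and all thresholds, a.s. on $\mathcal C$,
$$\liminf_{n\to\infty}\frac{J_n(\log n)^{3/2}}{\sqrt n}>0. \tag{10}$$
If Assumption 3 also holds and $\rho_k$ is nonincreasing, then for almost every $\theta$ and all thresholds, a.s. on $\mathcal C$,
$$\limsup_{n\to\infty}\frac{J_n(\log n)^4}{n^{1-1/m}}=\infty. \tag{11}$$

*Proof.* By Lemma 4 we may work in the auxiliary loop. Given $\mathcal G_k$, the offset
$$e_k=\varphi_k^\top\beta_k-y^*+\varphi_k^\top\Pi x_k$$
is Gaussian with variance $s_k^2=\sigma^2\varphi_k^\top\Pi P_k\Pi\varphi_k$. Hence $\mathbb P(|e_k|<ts_k)\le t$ for all $t>0$.

Take $t=j^{-3/2}$ on the block $2^j\le k<2^{j+1}$. By Markov's inequality, the probability that $|e_k|<ts_k$ on more than half of the block is at most $2j^{-3/2}$. This is summable. So, almost surely, for all large $n$,
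$$e_k^2\ge\frac{c\,s_k^2}{(\log n)^3}\quad\text{for at least $n/8$ indices }k\in[n/4,n). \tag{12}$$

Suppose $\theta\in\mathcal U$, and let $p$ satisfy $p^\top\Pi g(u^*)\ne0$. When $u_k$ is near $u^*$, the Cauchy–Schwarz inequality gives $s_k^2\ge c/(p^\top P_k^{-1}p)$. When it is not, (5) gives $e_k^2\ge c$. Therefore (12) implies
$$J_n\cdot p^\top P_n^{-1}p\ \ge\ \frac{cn}{(\log n)^3}. \tag{13}$$

For almost every $\theta$, some redundant basis function is nonzero at $u^*$. Also $\Pi g(u^*)\ne0$, because $y^*\ne0$. So $g(u^*)$ and $\Pi g(u^*)$ are linearly independent, and we can choose $p$ with $p^\top g(u^*)=0$. By (5), $p^\top P_n^{-1}p\le C(1+J_n)$. Now (13) gives (10).

For (11), let $\theta$ be regular and suppose that
$$J_n=O\big(n^{1-1/m}/(\log n)^4\big).$$
Given $\theta$ and the past, $u_k$ is uniform on an interval of length at least $\rho_k|I|$. So $|u_k-u^*|\ge\rho_k|I|/4$ with conditional probability at least $1/2$. The martingale strong law and monotonicity give $J_n\ge cn\rho_n^2$. Hence $\rho_n^2=O(n^{-1/m})$.

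Since $J_n=o(n)$, the point $u^*$ is a limit point of $\{u_k\}$. Lemmas 5 and 6(a) then give $s_k^2\ge c\|P_k\|$ for large $k$. By (12),
$$\|P_n\|=O\big(J_n(\log n)^3/n\big)=O\big(n^{-1/m}/\log n\big).$$
Lemma 2 and the Borel–Cantelli lemma give $\|x_n\|^2=O(\|P_n\|\log n)$. Thus $|u_n-u^*|^2=O(n^{-1/m})$ by (5), and
$$v^\top P_n^{-1}v\le C+C\sum_{k<n}|u_k-u^*|^{2(m-1)}=O(n^{1/m}).$$
Taking $p=v$ in (13) yields $J_n\ge cn^{1-1/m}/(\log n)^3$, a contradiction. ∎

### D. Matching upper bounds and comparison with plain and refitted LS

In the *refitted* regulator, $H_k$ is computed as before. The controller then uses the minimizer of
$$(\beta-\theta_k)^\top P_k^{-1}(\beta-\theta_k)$$
over vectors $\beta$ vanishing on $H_k$. This is the recursive LS estimate based on the selected regressors alone.

**Theorem 3.** Under Assumptions 1 and 2, the following hold a.s. for every $\theta$. In (a)–(c) the threshold is (3), the event $\mathcal C$ occurs, and the estimate used by the controller tends to $\theta$.

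(a) If $\rho_k=1$ for $k<m$ and for perfect squares $k$, and $\rho_k=0$ otherwise, then $J_n=O(\sqrt n\log n)$.

(b) If the Wronskian has no zero on $I$ and $\rho_k=\min\{1,(m/(k+1))^{1/(2m)}\}$, then $J_n=O(n^{1-1/m}\log n)$.

(c) If $\rho_k\in\{0,1\}$ and $d_n=\sum_{k<n}\rho_k$ satisfies $d_n/\log n\to\infty$, then the refitted regulator has $J_n=O(d_n)$.

(d) Plain LS ($\alpha_k=0$), with $\rho_k=0$ for $k\ge m$, has $J_n=O(\log n)$.

*Proof.* Note that $R_n=O(n)$. If $\lambda_n/\log n\to\infty$, then Lemma 1 and (3) imply $\mathcal C$, as in Corollary 1. For Algorithm 1 they also give $\|\beta_n-\theta\|^2=O(\log n/\lambda_n)$. By (5),
$$J_n=O\Big(\sum_{k<n}\Big[\rho_k^2+\frac{\log(k+2)}{\lambda_k}\Big]\Big). \tag{14}$$

(a) By (6), $\lambda_n\ge c\sqrt n$. Apply (14).

(b) By (14), it suffices to show $\lambda_n\ge cn^{1/m}$. Let $p$ be a unit vector and $[u,u+\ell]\subset I$ with $\ell$ small. For $t\in[0,1]$, the function $p^\top g(u+\ell t)$ differs by $O(\ell^m)$ from a polynomial in $t$ of degree at most $m-1$. Since the Wronskian has no zero, one coefficient of this polynomial has modulus at least $c\ell^{m-1}$, uniformly in $p$ and $u$.

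By the Remez inequality, $|p^\top g|\ge c\ell^{m-1}$ on at least half of $[u,u+\ell]$. By subdivision, the same holds on every longer subinterval of $I$.

Take $\ell=\rho_n|I|$. Each $u_k$ with $k<n$ is conditionally uniform on an interval of length at least $\ell$. By Azuma's inequality, with probability at least $1-e^{-cn}$,
$$|p^\top\varphi_k|\ge c\rho_n^{m-1}\quad\text{for at least $n/4$ indices }k<n .$$
The constants here are deterministic. Take a union bound over a $(1/n)$-net of the unit sphere, and use $1/n=o(\rho_n^{m-1})$. The Borel–Cantelli lemma gives $\lambda_n\ge cn\rho_n^{2(m-1)}\ge cn^{1/m}$.

(c) By (6), $\lambda_n\ge cd_n$, so $\mathcal C$ occurs. The controller therefore eventually uses the LS estimate $\theta_k^S$ of the correctly specified model with regressors indexed by $S$. Its information matrix has smallest eigenvalue at least $\lambda_k$, so $\theta^S_k\to\theta$ by Lemma 1.

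At all large times with $\rho_k=0$ we have $e_k=\varphi_k^\top(\theta-\theta_k^S)$. By Lemma 1 these times contribute $O(\log n)$. The remaining times contribute $O(d_n)$.

(d) At non-probing times $e_k=\varphi_k^\top(\theta-\theta_k)$, so these times contribute $O(\log n)$. At a probing time $k\ge m$ we have $\theta_k\notin\mathcal U$, and hence $\|\theta_k-\theta\|\ge c$. Lemma 1 then gives $\lambda_k=O(\log k)$. Applying (6) at the last probing time before $n$ gives $N_n=O(\log n)$. ∎

Table I collects the results.

**Table I.** Regret under the conditions of Theorems 1–3. The first three rows refer to the event $\mathcal C$ and to almost every $\theta$.

| Estimate used for control | Scheduled excitation | Regret |
|---|---|---|
| Thresholded LS | finitely many steps | linear |
| Thresholded LS | best nonincreasing schedule | upper exponent $1-1/m$ |
| Thresholded LS | best schedule | exponent $1/2$ |
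| Thresholded and refitted LS | $d_n$ probes, $d_n/\log n\to\infty$ | $O(d_n)$ |
| Plain LS | first $m$ steps | $O(\log n)$ |

## IV. Practical Applications

Polynomial nonlinearities are a common choice in Hammerstein models. For them, the determinant condition is a condition on binomial coefficients.

**Proposition 1.** Let $g_j(u)=u^j$ for $1\le j\le m$, let $I\subset(0,\infty)$, and let $S$ be a nonempty proper subset of $\{1,\dots,m\}$. The Wronskian has no zero on $I$, and Assumption 3 is equivalent to
$$\sum_{j\in S}(-1)^{j-1}\binom{m-1}{j-1}\ne0. \tag{15}$$
Condition (15) holds in each of the following cases:

- $S=\{1,\dots,d\}$, so that the degree is overestimated;
- all elements of $S$ have the same parity;
- $m$ is prime.

*Proof.* The Wronskian is a nonzero multiple of $u^m$. Up to scale, the combination of basis functions that vanishes to order $m-1$ at $t$ is $u(u-t)^{m-1}$. Keeping its terms indexed by $S$ and evaluating at $u=t$ gives $\pm t^m$ times the sum in (15). This value is nonzero exactly when $D_S(t)\ne0$.

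For $S=\{1,\dots,d\}$ the sum equals $(-1)^{d-1}\binom{m-2}{d-1}\ne0$. In the second case all terms have the same sign. For prime $m$ each term is congruent to $1$ modulo $m$, and $0<|S|<m$. ∎

**Remark 3.** Suppose a linear plant is fitted with the ten powers $u,\dots,u^{10}$. For almost every admissible gain, the best regret exponent compatible with set convergence under nonincreasing excitation is exactly $9/10$. The exponent depends on the size of the whole basis, even though all nine redundant terms are correctly discarded.

## V. An Illustrative Example

In the smallest case the mechanism can be computed exactly.

**Example 1.** Let $g(u)=(u,u^2)^\top$, $S=\{1\}$ and $y^*=1$. Write $V_k=P_k^{-1}$ and
$$\omega_k=V_k(2,2)\,\theta_k(1)-V_k(1,2).$$
At a non-probing step with $\rho_k=0$ and the correct zero set, $u_k=1/\theta_k(1)$. Updating $V_k$ adds $u_k^4\theta_k(1)-u_k^3=0$ to the expression above. Substitution in Step 3 then gives
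$$\theta_{k+1}(1)-\theta_k(1)=\frac{u_k^2\,\omega_k}{\det V_{k+1}}\,\varepsilon_{k+1},\qquad \omega_{k+1}=\omega_k\big(1+u_k^2P_{k+1}(1,1)\,\varepsilon_{k+1}\big).$$

The noise acts on $\omega_k$ multiplicatively, and $\omega_k=0$ is absorbing as long as such steps continue. In that state new observations do not change $\theta_k(1)$, whatever the offset is. LS still predicts the output well, but it does so by adjusting $\theta_k(2)$, which the controller discards.

## VI. Conclusion

For set-point regulation of memoryless Hammerstein systems with Gaussian noise, we determined how far the thresholding algorithm of [1] extends to adaptive control. Under the determinant condition and without continuing excitation, a settled zero set implies a permanent offset for almost every sparse parameter. Prescribed excitation restores convergence, but the best regret exponent is $1/2$. For nonincreasing excitation it is $1-1/m$, under the determinant and Wronskian conditions. Refitting with occasional probing brings the regret arbitrarily close to logarithmic order.

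Our lower bounds do not cover lagged regressors, non-Gaussian noise, data-dependent excitation schedules or the exceptional null set of parameters. These cases remain open.
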